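# On the Complexity of Simulating a Decision Feedback Equalizer in Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the problem of estimating the steady-state bit-error rate $\rho$ of an ideal binary decision feedback equalizer with $l$ taps in white Gaussian noise. If $p$ is the error probability without error propagation, the classical bounds are $p\le\rho\le\min(1/2,2^lp)$. We prove that, for worst-case channels, improving substantially on these bounds is PSPACE-hard. At every signal-to-noise ratio (SNR) above a constant multiple of $l$, it is PSPACE-hard to distinguish $\rho\le3p$ from $\rho\ge2^{(1-\epsilon)l}p$. At one SNR proportional to $l$, it is PSPACE-hard to distinguish an exponentially small error rate from one above $1/2-\epsilon$. The first result persists for minimum-phase channels, with the smaller gap $2^{l^c}$ for a constant $c>0$. Hence, unless PSPACE = BPP, no simulation method estimates $\rho$ for all channels in time polynomial in the size of the channel and $\log(1/p)$. The case of a fixed SNR is not covered.

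**Index Terms**—Computational complexity, decision feedback equalizer, error propagation, Gaussian noise, Monte Carlo simulation.

## I. INTRODUCTION

THE error rate of a reliable receiver is too small to be measured by counting errors. The aim of rare-event simulation is to replace a cost proportional to the reciprocal of that rate by one that grows only with its logarithm and with the size of the receiver.

For a receiver of fixed size, large deviation theory goes a long way toward this aim [16]. Bucklew and Radeke [7] give a family of biasing distributions for Gaussian noise that is asymptotically efficient in every fixed dimension and has only one scalar parameter. They argue that the designer therefore need not study the geometry of the error set. This leaves a basic question. Can a general method of this or any other kind have a cost that is also moderate in the size of the receiver?

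In this paper, we answer the question for the nonlinear feedback receiver treated in [7], the decision feedback equalizer (DFE) [5]. A DFE subtracts the interference of past symbols using its own past decisions, so one wrong decision can start a burst of errors. With $l$ taps, the errors form a Markov chain on $3^l$ states. Duttweiler, Mazo, and Messerschmitt [9] showed that propagation multiplies the error rate by at most $2^l$. Kennedy, Anderson, and Bitmead [13] showed that this bound is essentially attained, and recovery times are studied in [12]. Other work has sought channel-dependent bounds [3], importance sampling schemes [2], [7], and Markov models for wireline links [18].

We show that, in the worst case and in small noise, none of these approaches can improve substantially on [9] in polynomial time, unless PSPACE = BPP. Here PSPACE is the class of problems solvable with polynomial memory, which contains NP, and BPP is randomized polynomial time [4]. The trivial estimate $2^{l/2}p$ is always correct within a factor $2^{l/2}$, and we prove that a factor $2^{(1/2-\epsilon)l}$ is already PSPACE-hard to achieve. We know of no earlier hardness result for the error rate of a DFE.

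The reason is that a single burst of errors can carry out any computation that uses polynomial memory. Several ingredients of the proof are known. Threshold networks can simulate such computations [10]. A single deterministic threshold recurrence can have very long transients [15] and can simulate threshold circuits [11]. We use sets with distinct sums to place a graph inside a shift-invariant structure, as in [8], and we use von Neumann's bundles of unreliable lines [17]. Deciding convergence is also known to be hard for Markov chains given by general circuits [6].

A DFE presents three further obstacles. First, the random data suppress each would-be error with probability $1/2$. A burst can last about $2^l$ symbols, so even extremely unlikely suppression patterns must not produce a wrong answer. Second, the computation must grow out of one error, although every later error passes through the same taps and must not start another copy. Third, the channels of most interest are minimum phase, which severely restricts the taps.

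In Section II, we describe the model and the classical bounds. Section III states the main theorems. Section IV gives examples of the mechanisms involved, and Section V discusses the scope of the results. The proofs are in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

We use the model of [7, Example 3]. The received sample and the decision are

$$R_m=B_m+\sum_{k=1}^l a_kB_{m-k}+N_m,\qquad \hat B_m=\operatorname{sign}\Big(R_m-\sum_{k=1}^l a_k\hat B_{m-k}\Big).$$

The bits $B_m$ are independent and uniform on $\{-1,1\}$. The noise samples $N_m$ are independent Gaussian variables with mean zero and variance $\sigma^2$, independent of the bits. We call $\sigma^{-2}$ the SNR. As inputs to an algorithm, $\sigma^2$ and all $l$ taps are rational numbers written out explicitly. With $z$ denoting a unit delay, the channel is *minimum phase* if $1+\sum a_kz^k$ has no zero in $|z|\le1$.

Define

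$$e_m=\frac{B_m-\hat B_m}{2},\qquad w_k=-2a_k,\qquad u_m=\sum_{k=1}^l w_ke_{m-k}.$$

The slicer input is $B_m-u_m+N_m$. Hence

$$e_m=\begin{cases}+1,&B_m=+1\text{ and }u_m-N_m>1,\\ -1,&B_m=-1\text{ and }u_m-N_m<-1,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

The state $(e_{m-1},\dots,e_{m-l})$ is a finite irreducible Markov chain, symmetric under a change of sign. The bit-error rate $\rho$ is the stationary probability that $e_m\ne0$.

Let $Q$ be the Gaussian tail function and put $p=Q(1/\sigma)$. We often use $Q(x)\le e^{-x^2/2}$ for $x\ge0$. Given the past, the probability of an error is

$$\frac12Q\Big(\frac{1-u_m}{\sigma}\Big)+\frac12Q\Big(\frac{1+u_m}{\sigma}\Big).$$

This increases from $p$ to $1/2$ as $|u_m|$ increases. Thus a correct decision always has conditional probability at least $1/2$. Also, by (1), a positive error has conditional probability at least $1/4$ when $u_m>1$.

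A *burst* starts with an error in the zero state, at time $0$ say. It ends at the time $\tau$ at which $l$ consecutive correct decisions have first been made. Let $M$ be the number of errors in the burst. Then $\tau\le lM$, and the renewal-reward theorem gives

$$\rho=\frac{p\,E[M]}{1+p\,E[\tau]}.\tag{2}$$

From any state, the next $l$ decisions are all correct with probability at least $2^{-l}$. The mean number of further errors before the zero state is reached is therefore at most $2^l-1$. We obtain the bound of [9] in the form

$$p\le\rho\le\min\{1/2,\;2^lp\}.\tag{3}$$

## III. LIMITS OF EFFICIENT ESTIMATION

Our first theorem says that it is hard to tell the two ends of (3) apart.

*Theorem 1:* Fix $\epsilon>0$ and a language $\mathcal L$ in PSPACE. There is a polynomial-time map from strings $\omega$ to channels $(a_1,\dots,a_l)$, with all $|a_k|\le0.52$, that has the following properties.

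(a) For every $\sigma$ with $\sigma^{-2}\ge20000\,l$,

$$\omega\notin\mathcal L\Rightarrow\rho\le3p,\qquad\omega\in\mathcal L\Rightarrow\rho\ge2^{(1-\epsilon)l}p.$$

(b) For $\sigma^{-2}=1.38622\,l$,

$$\omega\notin\mathcal L\Rightarrow\rho\le e^{-l/40000},\qquad\omega\in\mathcal L\Rightarrow\rho\ge\tfrac12-\epsilon.$$

The constant in (b) is slightly less than $2\ln2$. The channels of Theorem 1 are not minimum phase. A DFE is often preceded by a filter that makes the response minimum phase, so one might hope that this case is easier.

*Theorem 2:* There is an absolute constant $c>0$ for which the following holds. For each language $\mathcal L$ in PSPACE there is a polynomial-time map from strings $\omega$ to minimum-phase channels, with all $|a_k|\le0.52$, such that for every $\sigma$ with $\sigma^{-2}\ge20000\,l$,

$$\omega\notin\mathcal L\Rightarrow\rho\le3p,\qquad\omega\in\mathcal L\Rightarrow\rho\ge2^{l^c}p.$$

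In the other direction, polynomial memory suffices.

*Proposition 1:* For every channel, $\rho$ can be computed with relative error $\epsilon$ in space polynomial in the input length, $\sigma^{-2}$, and $\log(1/\epsilon)$.

Thus, with the SNR written in unary, each of the three gap problems above is PSPACE-complete.

Call an estimator *polynomial* if it is a randomized algorithm whose running time is polynomial in the input length and $\sigma^{-2}$. This is the same as being polynomial in the input length and $\log(1/p)$. The algorithm may inspect the taps in any way and need not be unbiased. We ask only that it achieve its stated accuracy with probability $2/3$ on every input.

*Corollary 1:* Fix $\epsilon>0$. Unless PSPACE = BPP, no polynomial estimator approximates $\rho$

1. within a factor $2^{(1/2-\epsilon)l}$ on all channels;
2. within an additive error $1/4-\epsilon$ on all channels; or
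3. within a factor $2^{l^{c/2}}$ on all minimum-phase channels.

Indeed, such an estimator would separate the two cases of Theorem 1(a), Theorem 1(b), or Theorem 2, respectively. The constants $1/2$ and $1/4$ are best possible. By (3), the estimate $2^{l/2}p$ is within a factor $2^{l/2}$ of $\rho$, and the estimate $1/4$ is within $1/4$ of it.

*Remark 1:* The theorems also limit analytical bounds, however long one is willing to search for them. Suppose that every instance with $\rho\le3p$ had a certificate for the statement $\rho<2^{(1-\epsilon)l}p$, of polynomial length and soundly checkable in polynomial time. The certificate might be a state aggregation or a Lyapunov function. Theorem 1(a) would then put the complement of every PSPACE language in NP, giving NP = PSPACE.

*Remark 2:* Theorem 2 rests on a general fact, Lemma 4 of the Appendix. After its taps are spread out in time, any channel can be made minimum phase by an arbitrarily small change in each tap. The increase in length is polynomial in the sum of the tap magnitudes and the reciprocal of the tolerance.

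## IV. EXAMPLES

For a fixed channel, the transition probabilities converge as $\sigma\to0$, and the tails of $M$ and $\tau$ are uniformly geometric. By (2), $\rho/p$ converges to the mean burst size of the limiting chain. We call this limit $\kappa$.

*Example 1 (A Run of Limited Length):* Take $w_1=1.02$ and $w_h=-0.04$, with $h\ge3$ and all other taps zero. In the limit, a positive error is followed by another exactly when the next bit is $+1$. After $h$ errors in a row we have $u_m=0.98$, and the run stops. Hence $\kappa=2-2^{1-h}$. In the Appendix, a run of full length starts the computation.

*Example 2 (A Hidden Catastrophe):* Take $l=1000$, $w_1=1.03$, and $w_k=0.01$ for $k\ge2$. Almost every burst is a short run, of mean length about two. With probability $2^{-100}$, however, the run reaches length 101. From then on, every bit equal to $+1$ is received in error, for as long as each block of 899 consecutive bits contains at least 101 such bits.

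By Hoeffding's inequality, a given block fails with probability at most $2^{-392}$. The next $2^{390}$ symbols therefore contain at least $2^{388}$ errors of the burst on average, and $\kappa\ge2^{288}$.

Now change the single tap $w_{50}$ to $-0.59$. Every run stops by length 50, and $\kappa<2$. The limiting bursts of the two channels agree except with probability $2^{-50}$. Here the difference can be seen by looking at the taps. Theorem 1 shows that, in general, finding it is PSPACE-hard.

*Example 3 (An Asymptotically Efficient Estimator):* Force one error in the zero state, run the receiver without further biasing, and report $pM$. By (2), the mean of this estimate is $\rho(1+pE[\tau])$, so its relative bias vanishes as $\sigma\to0$. Since $E[M]\ge1$ and $E[M^2]\le2\cdot4^l$, its relative variance is bounded uniformly in $\sigma$. Its second moment therefore has the optimal exponential rate required in [7], for every channel. All of the difficulty lies in the constant $\kappa$, which that criterion does not see.

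## V. DISCUSSION

Our results do not contradict the efficiency theorem of [7], in which the system is fixed and the noise tends to zero. They show that, unless PSPACE = BPP, it has no counterpart for steady-state error rates with a cost polynomial in the size of the receiver. The obstacle is not the search for minimum rate points. By (3), the large deviation rate of a DFE is the same for every channel.

The steady state is essential. Suppose that the feedback register is reloaded with correct symbols before each block of $b$ symbols. A block contains an error with probability $1-(1-p)^b$, the time of its first error is easy to sample, and its error count then lies between $1$ and $b$. Forcing the first error gives relative accuracy $\epsilon$ with $O(b/\epsilon^2)$ simulated blocks. Frequent retraining thus makes the error rate easy to estimate.

Three limitations should be stated. The results concern worst-case channels, which are long and have large total interference energy. The SNR grows with $l$, and we do not know whether comparable gaps are hard at a fixed SNR. Finally, we have not proved the sharp gaps of Theorem 1 for minimum-phase channels.

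## APPENDIX

### A. A Monotone Network

A *network* has $n$ binary cells. Cell $i$ has two inputs $i'$ and $i''$, possibly equal, and is either an AND cell or an OR cell. Starting from a given $x(0)$, the value $x_i(j+1)$ is the AND or the OR of $x_{i'}(j)$ and $x_{i''}(j)$.

*Lemma 1:* For $\mathcal L$ in PSPACE, one can compute from $\omega$ in polynomial time a network and an initial state with the following properties.

- If $\omega\notin\mathcal L$, then $x_1(j)=0$ for all $j$, and $x(j)=0$ for $j\ge2^n$.
- If $\omega\in\mathcal L$, then $x_1(j)=1$ for some $j<2^n$, and $x(j)\ne0$ for all $j$.

*Proof:* Take a polynomial-space Turing machine that decides $\mathcal L$ and freezes on accepting. Use one variable for each tape square and each possible content of that square. The content includes the machine state when the head is present. Each variable at the next step is an OR of ANDs, and each AND uses one variable from the square and one from each neighbor.

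Replace the variables containing the rejecting state by the constant zero, supplied by a cell that starts at zero and copies itself. On rejection, some square has no true variable. This condition spreads to every square, and all variables become zero.

Write the update as a layered circuit of fan-in two, inserting copy cells as needed, and feed its outputs back to its inputs. Initially only the input layer is nonzero. Let cell 1 be the root of an OR tree over the accepting variables. Any network state that is reached is reached in fewer than $2^n$ steps, and the zero state is absorbing. Both claims follow. ∎

By adding idle cells we may assume that $n$ exceeds any given constant. We do so without further comment.

### B. Placing the Network in the Taps

Put $h=2n$, $K=n^2$, and $V=3nK+2$. We define a weighted directed graph. It has a *source* $o$, a *trigger*, and three bundles $X_i,Y_i,Z_i$ of $K$ nodes for each cell $i$. Besides these $V$ nodes it has $G\ge0$ *lamps*, where $G$ will be chosen later. The edges and their weights $c_{xy}$ are as follows.

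| Edges | Weight |
|---|---|
| source to trigger | $1.04$ |
| source to each node of $Z_i$, if $x_i(0)=1$ | $0.70$ |
| trigger to each node of $Z_i$, if $x_i(0)=1$ | $0.35$ |
| each node of $Z_{i'}$ to each node of $X_i$ | $10/K$ |
| each node of $Z_{i''}$ to each node of $Y_i$ | $10/K$ |
| OR cell: each node of $X_i\cup Y_i$ to each node of $Z_i$ | $10/K$ |
| AND cell: the $t$th nodes of $X_i$ and $Y_i$ to the $t$th node of $Z_i$ | $0.52$ |
| each node of $Z_1$ to each lamp | $10/K$ |

The edges in the second row have delay $\delta_{xy}=2$. All others have delay $\delta_{xy}=1$. There are no loops or repeated edges.

Number the nodes from $0$, beginning with the source. Give node $x$ the address

$$\pi(x)=x+qx^2+q^2x^3,\qquad q=3(V+G)^3,$$

and let $T=4\max_x\pi(x)$. A sum of three addresses is less than $T$. Its digits in base $q$ are the first three power sums of the three node numbers. By Newton's identities,

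$$\pi(x)+\pi(y)+\pi(y')\bmod T\quad\text{determines the multiset }\{x,y,y'\}.\tag{4}$$

Since $\pi(o)=0$, the same holds for sums of two addresses.

Let $\beta=0.045$. Put $\Delta_o(z)=\frac12(1-z)(1-z^{-h})$, and put $\Delta_x(z)=1$ for $x\ne o$. Define

$$W(z)=1.02z-0.04z^h+(1-\beta z)\sum_{x\to y}c_{xy}\,\Delta_x(z)\,z^{4h(\delta_{xy}T+\pi(y)-\pi(x))}.\tag{5}$$

This is a polynomial with $W(0)=0$ and degree at most $12hT$. By (4), different edges use disjoint sets of powers. Hence no coefficient exceeds $1.02$ in magnitude.

The *slot* of a node $y\ne o$ in frame $j\ge1$ is the time $4h(jT+\pi(y))$. Consider an error pattern consisting of a run of positive errors at times $0,\dots,r-1$, where $1\le r\le h$, and positive errors at some slots. A node $y\neq o$ *fires* in frame $j$ if its slot holds an error. The source fires only in frame $0$, and it does so exactly when $r=h$. The *input* to $y$ in frame $j$ is

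$$v(y,j)=\sum_{x\to y}c_{xy}\,1\{x\text{ fires in frame }j-\delta_{xy}\}.$$

Always $0\le v\le21.05$. Call the pattern *regular* if every firing of a node $y\ne o$ has input greater than $0.98$. A regular pattern with $r<h$ consists of the run alone.

*Lemma 2:* Let $u^0$ be the response of the filter $W$ to a regular pattern.

1. At times $1,\dots,\min(r,h-1)$ we have $u^0=1.02$.
2. If $r=h$, then $u^0=v(y,j)$ at the slot of $y$ in frame $j$.
3. At all other positive times, $|u^0|\le0.98$.

*Proof:* Divide time into *sites*, where site $s$ consists of the times $4hs+i$ with offsets $-h\le i<3h$. The first two terms of (5) act within a site. The term for an edge $x'\to y$ carries errors at a site of node $x$ into a single site, congruent to

$$\pi(x)+\pi(y)-\pi(x')\pmod T.\tag{6}$$

Suppose that (6) equals an address $\pi(y')$. By (4), $\{x,y\}=\{x',y'\}$. Since $y\ne x'$, we get $x=x'$ and $y=y'$. Thus the sites of a node receive only the intended contributions of the edges entering that node.

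No edge enters $o$, so site $0$ behaves as in Example 1. This gives claim 1, and claim 3 at that site.

The response of $\Delta_o$ to the run is

$$\tfrac12\big(1+z^{r-h}-z^r-z^{-h}\big).\tag{7}$$

If $r<h$, the four powers in (7) are distinct. There are no other errors, and different edges carry the run to different sites. Every value outside site $0$ is then at most $0.52(1+\beta)$ in magnitude, as required.

Now let $r=h$, so that (7) equals $1-\frac12(z^h+z^{-h})$. At a site of a node $y\ne o$, the response, as a polynomial in the offset, is

$$(1-\beta z)\Big[v-\frac g2(z^h+z^{-h})\Big]+f\,(1.02z-0.04z^h).$$

Here $v$ is the input, $g\le1.04$ is the part of $v$ due to the source, and $f\in\{0,1\}$ indicates whether $y$ fires. At offset $0$ the value is $v$. At offset $1$ it is $1.02f-\beta v$. This lies in $[-0.95,0.98]$, because $v\le21.05$ and because $f=1$ implies $v>0.98$. At all other offsets the magnitude is at most $0.56$.

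It remains to consider a site that is not congruent to an address. There $x'\notin\{x,y\}$ in (6). If $(\tilde x,\tilde y,\tilde x')$ gives the same residue, (4) shows that $\{x,y,\tilde x'\}=\{\tilde x,\tilde y,x'\}$. Hence $\tilde x'=x'$ and $\{\tilde x,\tilde y\}=\{x,y\}$. An edge and a receiving site determine the sending site. There are therefore at most two contributions, and they use distinct edges leaving the same node $x'$.

If $x'=o$, they act on isolated errors, and their total magnitude is at most $(1+\beta)(1.04+0.70)/2<0.91$. If $x'\ne o$, each is at most its edge weight in magnitude. A node with an outgoing edge of weight $0.52$ has no other outgoing edge, so the total is at most $0.70$. ∎

### C. The Burst Carries Out the Computation

Let $d\ge1$ and $C\ge4$ be integers, and put $\Pi=4hTd$ and $l=C\Pi$. We call a channel of length $l$ an *implementation* if

$$\sum_{k=1}^l w_kz^k=W(z^d)+\sum_{k=1}^l\eta_kz^k,\qquad|\eta_k|\le\frac1{100(C+2)V}.\tag{8}$$

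Then $|a_k|\le0.52$ and $l\ge n^2$. The nonzero taps of $W(z^d)$ have lags between $d$ and $3\Pi$. All run times and slots are now multiplied by $d$, and $u^0$ denotes the response of $W(z^d)$. For a regular pattern, this response vanishes at times not divisible by $d$. Frame $j$ is the time interval $[(j-\frac12)\Pi,(j+\frac12)\Pi)$.

Call the data *favorable at step* $j\ge0$ if, for every cell $i$, at least $K/9$ indices $t$ have the following property. The bits are $+1$ at the slots of the $t$th nodes of $X_i$ and $Y_i$ in frame $2j+1$, and at the slot of the $t$th node of $Z_i$ in frame $2j+2$. Each index has this property with probability $1/8$. By Hoeffding's inequality,

$$P(\text{data not favorable at step }j)\le n\,e^{-K/2592}.\tag{9}$$

Call the burst *launched* if the bits at times $d,\dots,(h-1)d$ and at the trigger's slot in frame $1$ are all $+1$. This has probability $2^{-h}$, independently of the noise and of the bits at the bundle slots.

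*Lemma 3:* Consider a burst of an implementation that starts with $e_0=+1$. For as long as $|N_m|<0.01$ at positive times and no lamp has yet fired, the following statements hold.

1. The error pattern is regular. Its run continues until the first of the bits $B_d,B_{2d},\dots$ equal to $-1$, or until it has length $h$.
2. The trigger can fire only in frame $1$. A node of $Z_i$ can fire only in a frame $2j+2$ with $x_i(j)=1$. A node of $X_i$, a node of $Y_i$, or a lamp can fire only in a frame $2j+3$ with $x_{i'}(j)=1$, $x_{i''}(j)=1$, or $x_1(j)=1$, respectively.
3. Suppose that the burst is launched and the data are favorable at steps $0,\dots,j$. If $x_i(j)=1$, at least $K/9$ nodes of $Z_i$ fire in frame $2j+2$.

*Proof:* Suppose that the pattern before time $m$ is regular and contains no lamp. The state contains at most $(C+1)V+h\le(C+2)V$ errors. By (8), $|u_m-u_m^0|\le0.01$. Hence (1) gives $e_m=0$ when $|u_m^0|\le0.98$, gives $e_m\ge0$ when $u_m^0\ge0$, and gives $e_m=1\{B_m=1\}$ when $u_m^0\ge1.02$. Statement 1 follows by induction on $m$, applying Lemma 2 to the pattern before time $m$.

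Statement 2 follows by induction on the frame. The source and trigger supply input only in frames $1$ and $2$. After that, a bundle that copies a false value receives zero input, as does the $Z$ bundle of a false OR cell. The nodes of the $Z$ bundle of a false AND cell receive at most $0.52$.

For statement 3, the required nodes have input $1.05$ when $j=0$. Suppose that the statement holds at step $j$. Every node of a bundle $X_i$ or $Y_i$ that copies a true value then has input at least $10/9$, and fires if its bit is $+1$. For a true OR cell, favorable data give every node of $Z_i$ an input of at least $10/9$. For a true AND cell, each favorable index has input $1.04$. In both cases the favorable indices fire. ∎

Note that statements 1 and 2 hold for every data sequence.

We can now treat the case $\omega\notin\mathcal L$ for both theorems. Put $\Theta=2^nl$, and suppose that $|N_m|<0.01$ for $1\le m\le\Theta$. By Lemmas 1 and 3, no lamp fires, nothing fires after frame $2^{n+1}+1$, and the burst ends by time $\Theta$. The run has mean length less than $2$. Other errors occur only if the run is full, and there are at most $2^{n+2}V$ of them.

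The noise condition fails with probability at most $2\Theta Q(0.01/\sigma)$. In that case we count all times up to $\Theta$ as errors and use the bound $2^l-1$ for the remainder. Therefore

$$E[M]\le2+2^{1-h}2^{n+2}V+2\Theta\,Q(0.01/\sigma)\,(\Theta+2^l).$$

Since $h=2n$ and $n\le\sqrt l$, (2) gives, for every implementation,

$$\omega\notin\mathcal L\quad\Rightarrow\quad\rho\le\Big(\frac52+2^{l+o(l)}e^{-1/(20000\sigma^2)}\Big)p.\tag{10}$$

Here and below, $o(\cdot)$ refers to $n\to\infty$ and is uniform in $\sigma$. In particular, $\rho\le3p$ when $\sigma^{-2}\ge20000\,l$.

### D. Proof of Theorem 1

Put $\gamma=\min(\epsilon/2,10^{-5})$. Let $\|W\|_1$ denote the sum of the magnitudes of the coefficients of $W$. Choose, in this order,

$$C=\Big\lceil\frac{100}{\gamma}\Big\rceil,\quad G=100(C+2)V+1,\quad\eta=\frac1{G-\frac12},\quad S^*=\Big\lceil\frac{\|W\|_1+3}{\eta}\Big\rceil,\quad d=(S^*)^3.$$

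Take the implementation with $\eta_k=\eta$ for every $k$. It is computable in polynomial time. The numbers $n$, $G$, $1/\eta$, and $S^*$ are all at most $l^{1/3}$. Throughout the proof we assume $\sigma^{-2}\ge l$.

Write $S_m=\sum_{k=1}^l e_{m-k}$, so that $u_m=u_m^0+\eta S_m$. A positive error never decreases $S_m$. In every state,

$$S_m\ge S^*\quad\Rightarrow\quad u_m\ge3.\tag{11}$$

Call a state *saturated* if it has no negative entries and its $S^*$ most recent entries are $+1$, or if it is the negative of such a state.

*Step 1: A saturated state persists.* Let

$$\Lambda=\lfloor2^l(2l)^{-S^*-1}\rfloor=2^{l-o(l)}.$$

Start in a positive saturated state. Suppose that, during the next $\Lambda$ steps, $|N_m|<2$ and every $l-S^*$ consecutive bits include at least $S^*$ that equal $+1$. Induction with (11) shows that $S_m\ge S^*$ and $e_m=1\{B_m=1\}$ throughout.

A given block of bits fails with probability at most $(2l)^{S^*}2^{-l}$. The supposition therefore fails with probability at most $1/(2l)+2\Lambda e^{-2l}\le1/l$. The mean number of errors in these $\Lambda$ steps is at least $(1/2-1/l)\Lambda$.

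*Step 2: From any state, the chain reaches the zero state or a saturated state within $3l$ steps, with probability at least $2^{-0.6l}$.* We exhibit a suitable sequence of events.

First require $3\Pi$ correct decisions, which has probability at least $2^{-3\Pi}$. From then on $u^0=0$ while the decisions remain correct. Let $s(m)$ be the value that $S_m$ would take if they remained correct forever. When $|s(m)|<G$ we have $|u_m|\le1-\eta/2$, and an error has probability at most $e^{-\eta^2l/8}\le1/(2l)$. Thus, with conditional probability at least $1/2$, correct decisions lead either to the zero state or to a first time $m_0\le l$ with $|s(m_0)|\ge G$.

In the latter case assume, by symmetry, that $s(m_0)\ge G$. If $s(m_0+2S^*)\le-S^*$, require $2S^*$ more correct decisions. Otherwise require $2S^*$ positive errors. Since $2S^*<d$, these errors do not yet affect $u^0$. Each therefore has $u_m\ge\eta G>1$, and they leave the sum equal to $s(m_0+2S^*)+2S^*>S^*$. Either way, with conditional probability at least $4^{-2S^*}$, we reach $|S_m|\ge S^*$.

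By symmetry, suppose now that $S_m\ge S^*$. Require $l/2+S^*$ positive errors, then $l/2-S^*$ steps without a negative error, and then $S^*$ positive errors. During the middle stretch, the first $l/2+S^*$ errors are all still in memory. Hence $S_m\ge S^*$ throughout the three stretches. By (11), their probability is at least

$$2^{-l/2-2S^*}\big(1-Q(2/\sigma)\big)^{2l}.$$

The final state is saturated. The whole sequence takes at most $3l$ steps and has probability at least $2^{-3\Pi-l/2-o(l)}\ge2^{-0.6l}$.

*Step 3: If $\omega\in\mathcal L$, a burst reaches a saturated state within $\Theta$ steps, with probability at least $2^{-\gamma l/4}$.* Assume $e_0=+1$, and let $j<2^n$ be the first step with $x_1(j)=1$. By (9), the following events hold together with probability at least $2^{-h-1}$: the burst is launched, the data are favorable through step $j$, and $|N_m|<0.01$ through frame $2j+2$. By Lemma 3, no lamp has fired, and at least $K/9$ nodes of $Z_1$ fire in that frame.

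In frame $2j+3$, require positive errors at the $G$ lamp slots and correct decisions elsewhere. This pattern is regular. Lemma 2 and $S_m\ge0$ give $u_m\ge10/9$ at each lamp slot.

Next require $3\Pi$ correct decisions, followed by $S^*$ positive errors. During these last errors $u^0=0$, and the lamp errors are still in memory, so $u_m\ge\eta G>1$. The resulting state is saturated. The total probability is at least

$$2^{-h-1}\,2^{-4\Pi}\,4^{-G-S^*}\ge2^{-\gamma l/4}.$$

*Step 4: The stationary error rate.* Let $\omega\in\mathcal L$. From any state, wait for the zero state or a saturated state. In the former case, wait for an error and then for $\Theta$ further steps. Repeat until a saturated state has been visited. By Steps 2 and 3, the mean time to saturation is at most

$$T_0=2^{\gamma l/4}\big(3l\,2^{0.6l}+p^{-1}+\Theta\big).$$

Divide time into cycles, each consisting of a wait for saturation followed by $\Lambda$ steps. The first $j$ cycles have mean total length at most $j(T_0+\Lambda)$. By Step 1, their mean number of errors is at least $j(1/2-1/l)\Lambda$.

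For a finite irreducible chain, the mean number of errors up to an integrable stopping time differs from $\rho$ times the mean of that time by a bounded amount. This follows from the Poisson equation and optional stopping. Letting $j\to\infty$ gives

$$\rho\ge\frac{1/2-1/l}{1+T_0/\Lambda}.$$

With $\xi=2^{(1-\gamma)l}p$ we have $T_0/\Lambda\le o(1)(1+1/\xi)$. Hence

$$\omega\in\mathcal L\quad\Rightarrow\quad\rho\ge\Big(\frac12-o(1)\Big)\min\{1,\;2^{(1-\gamma)l}p\}.\tag{12}$$

If $\sigma^{-2}\ge20000\,l$, then $\xi<1$, and (10) and (12) give part (a).

If $\sigma^{-2}=1.38622\,l$, then $p=e^{-0.69311\,l-o(l)}$. We have

$$0.69311<(1-\gamma)\ln2,\qquad 0.69311\,(1+10^{-4})-\ln2>3\times10^{-5}.$$

The first inequality makes the minimum in (12) equal to $1$. The second makes the bound in (10) smaller than $e^{-l/40000}$. This proves part (b). ∎

### E. Proof of Theorem 2

*Lemma 4:* Let $A(z)$ be a rational polynomial of degree at most $l_0$ with $A(0)=0$. Put $b=1+\|A\|_1$, and let $0<\eta\le1$. In time polynomial in the input length, $b$, and $1/\eta$, one can compute an integer $d\le(2b/\eta)^{O(1)}$ and a rational polynomial $H$ such that

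- $H(0)=1$ and $\deg H\le d(l_0+1)$;
- $H$ has no zero in $|z|\le1$;
- every coefficient of $H(z)-1-A(z^d)$ has magnitude at most $\eta$.

*Proof:* We use three facts about Bessel functions of integer order $t$ and real argument $x\ne0$:

$$e^{ix\sin\theta}=\sum_tJ_t(x)e^{it\theta},\qquad|J_t(x)|\le\frac{|x/2|^{|t|}}{|t|!},\qquad|J_t(x)|\le|x|^{-1/3}.$$

The first two are in [1, Ch. 9]. The third is proved by Landau [14], with the better constant $0.786$.

Let $s$ be the least positive integer for which

$$\mu=\max_j\binom sj2^{-j}\ge4b,$$

and let $j_0$ attain the maximum. Since $\mu\ge(3/2)^s/(s+1)$, we have $s=O(\log2b)$. Put

$$\nu=\lceil(4b\,2^s/\eta)^3\rceil,\qquad d=4\nu s,\qquad\phi(\theta)=e^{i\nu(2\theta+\sin\theta)}.$$

The Fourier coefficients of $\phi$ are the real numbers $J_{t-2\nu}(\nu)$. By the second fact, those with $t\notin[1,4\nu-1]$ have total magnitude at most $7(e/4)^{2\nu}\le1/(2\nu)$. Approximate each of the others by a rational number within $1/(8\nu^2)$, using its power series. This gives a real polynomial $F$ of degree less than $4\nu$ with

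$$F(0)=0,\qquad|F(e^{i\theta})-\phi(\theta)|\le1/\nu.$$

Define

$$D(z)=\Big(1+\frac{F(z)}2\Big)^s,\qquad\Gamma(z)=\frac{F(1/z)^{j_0}}\mu,\qquad H(z)=D(z)\big(1+A(z^d)\Gamma(z)\big).$$

All powers of $z$ in $\Gamma$ lie in $(-d,0]$. Hence $A(z^d)\Gamma(z)$ is a polynomial vanishing at $0$, and the first claim follows.

On the unit circle,

$$|F|<2,\qquad|A(z^d)\Gamma(z)|\le\frac{b(1+1/\nu)^s}{\mu}\le\frac e4<1.$$

By the maximum principle, these bounds hold in the disk. Neither factor of $H$ vanishes there.

For the last claim, write

$$H(z)-1-A(z^d)=(D-1)+A(z^d)(D\Gamma-1).\tag{13}$$

On the unit circle $F(1/z)=\overline{F(z)}$. Replacing $F$ by $\phi$ turns $D-1$ and $D\Gamma-1$ into

$$\sum_{j\ge1}\binom sj2^{-j}\phi^j\qquad\text{and}\qquad\frac1\mu\sum_{j\ne j_0}\binom sj2^{-j}\phi^{j-j_0},$$

respectively. The replacement changes each monomial by at most $(1+1/\nu)^{2s}-1\le\nu^{-1/3}$.

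For $j\ne0$, every Fourier coefficient of $\phi^j$ has the form $J_t(j\nu)$, and so has magnitude at most $\nu^{-1/3}$. Every coefficient of $D-1$ and of $D\Gamma-1$ is therefore at most $2(3/2)^s\nu^{-1/3}$ in magnitude. The coefficients of (13) are at most $b$ times this, which is less than $\eta$. ∎

To prove Theorem 2, take $G=0$ and $C=4$. Apply Lemma 4 with $A=-W/2$, $l_0=12hT$, and $\eta=1/(1200V)$. Use $H$ as the channel, padded with zero taps to length $l=4\Pi$. It is minimum phase and satisfies (8). Moreover, $l\le n^{1/c}$ for an absolute constant $c>0$.

Let $\sigma^{-2}\ge20000\,l$. If $\omega\notin\mathcal L$, then (10) gives $\rho\le3p$.

Suppose that $\omega\in\mathcal L$. The data are favorable at all steps $j<2^{4n}$, and $|N_m|<0.01$ for $1\le m\le2^{4n}l$, except with probability at most

$$2^{4n}n\,e^{-n^2/2592}+2^{4n+1}l\,e^{-l}\le\tfrac12.$$

Independently, the burst is launched with probability $2^{-2n}$. Since $x(j)\ne0$ for all $j$, Lemma 3 shows that on these events each of the $2^{4n}$ steps contributes an error. These errors belong to one burst, since consecutive ones are less than $l$ apart. Thus $E[M]\ge2^{2n-1}$.

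Finally, $pE[\tau]\le pl2^l\le1$. By (2),

$$\rho\ge2^{2n-2}p\ge2^np\ge2^{l^c}p.\qquad∎$$

### F. Proof of Proposition 1

From every state, the chain is in the zero state $l$ steps later with probability at least $2^{-l}$. By coupling, its law after $t\ge l2^lb$ steps is within $e^{-b}$ of stationarity in total variation. Take $t$ to be the least such power of two.

Each entry of the $3^l\times3^l$ transition matrix can be computed to a polynomial number of bits in polynomial space. An entry of its $t$th power can be computed by recursive squaring, recomputing entries whenever they are needed. The recursion has depth $O(l+\log b)$. Each level multiplies the error in the maximum row-sum norm by at most three and adds a rounding error. Hence $O(b+l)$ bits per entry suffice.

This computes $\rho$ with additive error $O(e^{-b})$ in space polynomial in the input length and $b$. By (3), $\rho\ge p\ge e^{-O(1+\sigma^{-2})}$. Taking $b=O(1+\sigma^{-2}+\log(1/\epsilon))$ gives relative error $\epsilon$. ∎
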